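# The Optimal Competitive Ratio and the Critical Quota for Joint EV Charging and Carbon Trading

Claude

*Autonomous unpublished manuscript*

**Abstract**—An electric vehicle (EV) charging station under a carbon quota pays two fluctuating prices. It can postpone charging to find cheaper electricity, and it can use its quota to wait for cheaper allowances. Each decision alone admits an $O(\sqrt\theta)$-competitive online algorithm, where $\theta$ is the ratio of the highest to the lowest unit cost. This paper asks whether the joint problem does too, and how much extra quota makes up for the lack of forecasts. Give the station $k$ times the quota and purchase limit of a clairvoyant operator. When excess emissions are fined, the two price ceilings are comparable, and trading is sufficiently slower than dispatch, the optimal ratio is $\Theta\big(\sqrt\theta+\theta(1/k-1/n)^+\big)$. The critical scale $n$ corresponds exactly to adding to the quota all allowances that can be bought during one EV stay. With equal quotas, the ratio is therefore linear in $\theta$. A two-stage algorithm attains the bound while meeting every deadline and power limit. Linear lower bounds also hold for i.i.d. inputs and for a hard quota.

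## I. Introduction

Charging stations that take part in carbon markets have two sources of flexibility. Parked EVs can be charged at any time before departure, and emissions can be offset later as long as the footprint stays within the quota. The two interact, since charging while electricity is cheap uses quota that a later vehicle may need.

Carbon-aware station operation has been studied in [1], [2]. In particular, Yan, Huang, Li, Fan, and Chen [1] modeled the footprint as a battery that is discharged only at occasional trading times. They grouped EVs by charging delay and designed a two-stage Lyapunov algorithm. However, each stage is compared with its own offline problem, and deadlines are relaxed to time averages. The gap to a clairvoyant operator who chooses charging and purchases together was not determined.

Competitive analysis measures such gaps. For buying a good before a deadline, the optimal ratio is $\Theta(\sqrt\theta)$ [3], [4]. Reference [5] obtained the same ratio for serving inflexible demand with storage. Reference [6], the closest work to ours, combined storage with deferrable demand and switching costs, again with a ratio sublinear in $\theta$. Peak charges were considered in [7]. All of these models have a single price sequence. In [6], the delivery cost is a multiple of the purchase price, and power limits are absent.

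A related difficulty is known in real-time scheduling with stored energy. Serving a long-deadline job can starve a later urgent one, so online schedulers cannot be optimal [8], [9]. Those works concern feasibility and completed value. They do not treat fluctuating prices or the quota needed to cope with them.

We study the joint problem with resource augmentation in the sense of [10]. The paper makes two contributions.

1) *Optimal Ratio and Critical Quota.* We determine the optimal competitive ratio up to universal constants, and the quota at which its linear term disappears exactly. To our knowledge, this is the first such characterization for deferrable demand and a storable input with separate prices. When power limits do not bind, one delay group permits a square-root ratio without extra quota, while two groups force a linear ratio.

2) *Extensions.* The linear lower bound persists for i.i.d. inputs with a known distribution. For the hard quota of [1], we locate the critical quota within a factor of two. Uncertain carbon intensity multiplies the critical quota by the ratio of the highest to the lowest intensity.

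## II. Joint Charging and Trading: Offline Model

### A. Charging Tasks and Carbon Footprint

Time consists of slots $t=1,\dots,T$. Power is measured in energy per slot. The carbon intensity is normalized to one until Section IV-D. For a sequence $x$ and a set of slots $S$, write $x(S)=\sum_{t\in S}x_t$.

EV $v$ has a stay $W_v=[t_v^a,t_v^d]$, a power limit $\bar p_v$, and a demand $E_v\le\bar p_v|W_v|$. The carbon market opens in every $K$-th slot, and these slots form the set $\mathcal T_C$. Every charging delay satisfies $t_v^d-t_v^a\le NK$, where $N\ge1$ is an integer. The quota is $B$, and the purchase limit per trade is $M$, with $0<M\le B$.

The electricity and carbon prices satisfy $\pi_t^e\in[L_e,U_e]$ and $\pi_t^c\in[L_c,U_c]$, with $L_e,L_c>0$. Put
$$L=L_e+L_c,\qquad U=U_e+U_c,\qquad \theta=U/L .$$
A station whose quota and purchase limit are scaled by $k$ solves
$$
\begin{aligned}
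\mathbf P(k):\ \min\ & C=\sum_t\big(\pi_t^ep_t+\pi_t^cm_t+U_cz_t\big)\\
\text{s.t. }& p_t=\sum_vp_{v,t},\qquad \sum_tp_{v,t}=E_v,\qquad 0\le p_{v,t}\le\bar p_v\mathbf 1[t\in W_v],\\
& c_{t+1}=c_t+p_t-m_t-z_t,\qquad c_1=0,\qquad 0\le c_{t+1}\le kB,\\
& 0\le m_t\le kM\,\mathbf 1[t\in\mathcal T_C],\qquad z_t\ge0 .
\end{aligned}
$$
Here $c_t$ is the footprint and $m_t$ is the allowance purchase. The constraints follow [1], without on-site generation. We add the variable $z_t$, an emission that is fined at the carbon price ceiling, so that every input is feasible. Section IV-C removes it.

### B. Competitive Ratio and Critical Quota

An online algorithm knows the parameters above. It learns each price in its own slot and each task on arrival. Let $C^*$ be the optimum of $\mathbf P(1)$.

A possibly randomized algorithm for $\mathbf P(k)$ is *$\gamma$-competitive* if it is always feasible and $\mathbb E[C]\le\gamma C^*+A$, with $A$ independent of the input and of $T$. Let $\mathrm{CR}(k)$ be the infimum of such $\gamma$. With $D=\sum_vE_v$, every feasible solution satisfies
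$$C\le UD,\qquad\text{while}\qquad LD\le C^*+L_cB. \tag{1}$$
Thus every feasible algorithm is $\theta$-competitive.

Define
$$B^\star=B+NM,\qquad n_0=B^\star/B .$$
We consider two classes of inputs.

- *General fleets* have arbitrary power limits. For them, set $n=n_0$.
- *Grouped fleets* have nonbinding power limits, $\bar p_v\ge E_v$, and at most $G$ distinct charging delays. For them, set $n=\min\{G,n_0\}$.

The main result is the following.

**Proposition 1.** *Suppose that $U_c\le U_e$ and $K\ge n$. For either class and every $k\ge1$,*
$$\max\Big\{\frac{\sqrt\theta}{5},\frac{\Phi}{6}\Big\}\le \mathrm{CR}(k)\le\sqrt{2\theta}+8\Phi,
\qquad
\Phi=\Big(1-\frac kn\Big)^{+}\frac{\min\{U_c,\,U_e/k\}}{L}.$$
*For fixed $k<n$, if $U_c/U_e\to0$ and $U_c/\sqrt{LU}\to\infty$, then*
$$\mathrm{CR}(k)=(1+o(1))\Big(1-\frac kn\Big)\frac{U_c}{L}.$$

When $U_c=U_e$, we have $\Phi=\frac\theta2(1/k-1/n)^+$. The ratio is then linear in $\theta$ for every fixed $k<n$, and of order $\sqrt\theta$ for every $k\ge n$. Sections III and IV give the upper and lower bounds.

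## III. Online Algorithm for Charging and Carbon Trading

### A. Stage 1: EV Power Flexibility

Let $r_{v,t}$ be the remaining demand of a parked EV at the start of slot $t$. Its flexibility interval has endpoints
$$\check p_{v,t}=\big(r_{v,t}-\bar p_v(t_v^d-t)\big)^+,\qquad \hat p_{v,t}=\min\{\bar p_v,r_{v,t}\}. \tag{2}$$
Any choice in this interval preserves $0\le r_{v,t}\le\bar p_v(t_v^d-t+1)$. Hence the interval is never empty and the deadline is met.

### B. Stage 2: Virtual Carbon Queue

We use a reservation price, as in [3]. Set
$$s=\sqrt{LU/2},\qquad \mathcal E=\{t:\pi_t^e\le s\},\qquad \mathcal R=\{t\in\mathcal T_C:\pi_t^c\le s\}.$$
For $\kappa>0$, the *queue policy* $\mathcal Q(\kappa)$ starts from $q_1=0$. With $\mu_t=\kappa M\mathbf 1[t\in\mathcal R]$, it computes
$$x_t=\mathbf 1[t\in\mathcal E]\min\Big\{\sum_v\hat p_{v,t},\ \kappa B-q_t+\mu_t\Big\},\qquad q_{t+1}=(q_t+x_t-\mu_t)^+. \tag{3}$$
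It divides $x_t$ into amounts $x_{v,t}\le\hat p_{v,t}$, serving earlier departures first and breaking ties in a fixed order. It then sets
$$p_{v,t}=\max\{x_{v,t},\check p_{v,t}\},\qquad m_t=\min\{\mu_t,q_t+x_t\},\qquad z_t=p_t-x_t .$$
The footprint equals $q_t\le\kappa B$, so the policy is feasible for $\mathbf P(\kappa)$.

Call $X=\sum_tx_t$ the *cheap energy*. Its electricity and its allowances are both bought at prices of at most $s$. With $w=\min\{2s,U\}$, the cost is therefore at most
$$\Gamma(X):=wX+U(D-X), \tag{4}$$
which is nonincreasing in $X$.

We also use the *carbon-blind policy* $\mathcal B$. It takes $x_{v,t}=\hat p_{v,t}\mathbf 1[t\in\mathcal E]$ and $p_{v,t}=\max\{x_{v,t},\check p_{v,t}\}$, and pays the fine on all emissions. It is feasible for $\mathbf P(0)$.

### C. Analysis of Performance

The first step extracts the cheap energy of an offline optimum $(p^*,m^*,z^*,c^*)$. For an interval $I$, let $\phi(I)=B+M|I\cap\mathcal R|$.

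**Proposition 2.** *Suppose that $s<U_c$ or $z^*=0$. There are amounts $0\le g_{v,t}\le p^*_{v,t}$, vanishing for $t\notin\mathcal E$, such that $g_t=\sum_vg_{v,t}$ and $X^*=\sum_tg_t$ satisfy*
$$g(I)\le\phi(I)\ \text{ for every interval } I,\qquad \Gamma(X^*)\le\sqrt{2\theta}\,(C^*+L_cB).$$

The proof is in Appendix A. It remains to compare $X$ with $X^*$.

**Proposition 3.** *In the setting of Proposition 2:*

*(a) $\mathcal Q(\kappa)$ has $X\ge\frac{\kappa}{\kappa+1}X^*$.*

*(b) $\mathcal Q(n_0)$ has $X\ge X^*$. This remains true if it buys at most $M$ per trade, that is, with $\mu_t=M\mathbf 1[t\in\mathcal R]$.*

*(c) For grouped fleets, one copy of $\mathcal Q(1)$ per delay group gives total cheap energy $X\ge X^*$.*

Appendix B gives the proof. Part (a) adapts the usual counting argument for greedy matching. Parts (b) and (c) identify when nothing is lost.

### D. Two-Stage Online Algorithm

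Let $\mathcal F$ be the policy of part (b) if $n=n_0$, and the policy of part (c) otherwise. It is feasible for $\mathbf P(n)$. For a smaller quota, we average it with a policy that uses less.

**Algorithm 1**

1. If $U_c\le s$, run $\mathcal B$ alone. Otherwise, if $k\ge n$, run $\mathcal F$ alone.
2. In the remaining case, choose a second policy $\mathcal S$ and a weight $\delta$:
   - if $U_c\le4U/k$, take $\mathcal S=\mathcal B$ and $\delta=1-k/n$;
   - otherwise, take $\mathcal S=\mathcal Q(k/2)$ and $\delta=(n-k)/(n-k/2)$.
3. In each slot, run both stages of $\mathcal S$ and $\mathcal F$, each on its own simulated state.
4. Apply $\delta$ times the decisions of $\mathcal S$ plus $1-\delta$ times those of $\mathcal F$.

**Proposition 4.** *For all price bounds and all $K$, Algorithm 1 is feasible for $\mathbf P(k)$ and has competitive ratio at most*
$$\sqrt{2\theta}+\Big(1-\frac kn\Big)^+\frac{\min\{U_c,\,4U/k\}}{L}. \tag{5}$$

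The proof is in Appendix C.

## IV. Limits of Online Operation

### A. Matching Lower Bound

Suppose EVs arrive in quick succession while electricity is cheap, each leaving earlier than the one before. After any arrival, the price may spike until that EV departs. A clairvoyant operator spends its quota on the last arrival and serves the others after later trades. An online operator cannot recognize the last arrival, so it must protect all of them.

**Proposition 5.** *For either class, $\mathrm{CR}(k)\ge\frac13\sqrt{U_e/L}$. Moreover, let $y>k\ge1$ and $j=\lceil y\rceil$ satisfy*
$$j+\big(\lceil (y-1)B/M\rceil-1\big)K\le NK, \tag{6}$$
*and also $j\le G$ for grouped fleets. Then, even if the online purchase limit is removed,*
$$\mathrm{CR}(k)\ge\frac{1-k/y}{L\big(1/U_c+(j-1)/U_e\big)}. \tag{7}$$

Appendix D gives the proof. The main result now follows.

*Proof of Proposition 1.* The upper bound follows from (5) and $U\le2U_e$. Also, $\frac13\sqrt{U_e/L}\ge\sqrt\theta/5$.

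Let $k<n$. Since $K\ge n$, every $y\in(k,n]$ is allowed in Proposition 5. For $y=\min\{n,2k\}$,
$$1-\frac ky\ge\frac12\Big(1-\frac kn\Big),\qquad \frac1{U_c}+\frac{j-1}{U_e}\le\frac{3}{\min\{U_c,U_e/k\}} .$$
Thus (7) is at least $\Phi/6$. For the last assertion, compare (5) with (7) at $y=n$. ∎

For general fleets, Propositions 3(b) and 5 show that the critical quota is $B^\star$ for any online purchase limit of at least $M$.

The assumption $K\ge n$ affects only the location of the threshold. For every $K$, condition (6) holds when $1<y\le1+\lfloor N/2\rfloor M/B$. So the lower bound always holds with $\lfloor N/2\rfloor$ in place of $N$.

### B. Independent and Identically Distributed Inputs

The cost analysis in [1] assumes i.i.d. inputs. That assumption does not restore a square-root ratio.

**Proposition 6.** *Let $U_c\le U_e$, $K=2$, $B=M$, and $k=1$. There is an i.i.d. input distribution with two delay groups, a constant carbon price, and $N=O(\log2\theta)$ such that every online algorithm satisfies*
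$$\liminf_{T\to\infty}\frac{\mathbb E[C]}{\mathbb E[C^*]}\ge\frac{U_c}{72L}.$$
*The algorithm may know the distribution. Tasks that would end after $T$ are omitted.*

The proof is in Appendix E.

### C. Hard Quota

Now require $z_t=0$, as in [1], and admit only inputs for which $\mathbf P(1)$ is then feasible. Let $\mathrm{CR}^h(k)$ be the optimal ratio. It is infinite if no online algorithm is always feasible.

**Proposition 7.** *Let the number of delay groups be unrestricted.*

*(a) If $K\ge n_0+1$ and $1\le k<n_0$, then $\mathrm{CR}^h(k)\ge\frac{U_e}{4L}\big(\frac1k-\frac1{n_0}\big)$. This holds even with a constant carbon price and nonbinding power limits.*

*(b) If $k\ge2n_0$, then $\mathrm{CR}^h(k)\le\sqrt{2\theta}$.*

*(c) If power limits do not bind and $k>2$, then $\mathrm{CR}^h(k)\le\sqrt{2\theta}+9\theta/(k-2)$.*

Appendix F gives the proof. For $K\ge n_0+1$, the critical hard quota thus lies between $B^\star$ and $2B^\star$.

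The square-root lower bound of Proposition 5 also applies, since its offline schedules pay no fine. Hence, if in addition $U_c\le U_e$ and power limits do not bind, $\mathrm{CR}^h(k)=\Theta(\sqrt\theta+\theta/k)$ for $3\le k\le n_0/2$.

### D. Time-Varying Carbon Intensity

Return to general fleets with fines. Let slot $t$ emit $\rho_tp_t$, where $\rho_t\in[1,\bar\rho]$ is revealed in slot $t$ and $\bar\rho>1$. The critical quota becomes $\bar\rho B^\star$.

**Proposition 8.** *Let $U_c\le U_e$. If $k\ge\bar\rho n_0$, the optimal ratio is at most $\bar\rho\sqrt{2\theta}$. If $k<\bar\rho n_0$, it is at least $\varepsilon U_c/L$ for all $K\ge K_0$, where $\varepsilon>0$ and $K_0$ depend only on $k$, $n_0$, and $\bar\rho$.*

The proof is in Appendix G.

## V. Case Studies

The following examples evaluate the worst-case formulas and are not simulations. We take $L=1$ and $U_e=U_c=400$, so $\theta=800$.

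### A. Two Vehicles

Let $B=M=1$, with the next trade in slot 3. An EV needing one unit arrives in slot 1, when electricity is cheap, and leaves after slot 3. There are two continuations.

- Electricity spikes in slots 2 and 3. The clairvoyant operator charges at once and pays at most 1.
- Electricity stays cheap, but a second EV needs one unit in slot 2. The clairvoyant operator delays the first EV to slot 3 and pays at most 2.

An online operator that delivers $\xi$ in slot 1 pays at least $400(1-\xi)$ in the first case and $400\xi$ in the second. With a quota of 2, it can charge both EVs on arrival.

### B. Impact of the Quota

The station in [1] has ten-minute slots, hourly trading, stays of up to 11 hours, and a quota of 80 kg. Thus $K=6$ and $N=11$. With an illustrative purchase limit of 20 kg and constant intensity, $B^\star=300$ kg. Table I lists the resulting bounds.

**Table I. Bounds on the optimal competitive ratio**

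| Online quota (kg) | 80 | 160 | 240 | 300 |
|---|---|---|---|---|
| Scale $k$ | 1 | 2 | 3 | 3.75 |
| Lower bound (Proposition 5) | 100 | 46.6 | 20 | 6.6 |
| Upper bound (Proposition 4) | 333.4 | 226.7 | 120 | 40 |

## VI. Conclusion

This paper compared online charging and carbon trading with their joint clairvoyant optimum. There are three findings.

1) The square-root guarantees for deferrable demand and for storage do not survive their combination under separate prices, even for i.i.d. inputs.

2) Under the assumptions of Proposition 1, the square-root ratio returns exactly when the quota is enlarged by the allowances purchasable during one stay. Below that point, the optimal ratio is determined up to universal constants.

3) If power limits do not bind, one quota per delay group also suffices. The smaller of the two requirements is the exact threshold.

The exact critical hard quota remains open. So do the optimal ratio when $U_c$ greatly exceeds $U_e$ and the effect of on-site generation.

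## Appendix A: Proof of Proposition 2

Let $Y_e=\sum_{t\notin\mathcal E}p_t^*$ and $Y_c=\sum_{t\notin\mathcal R}m_t^*+\sum_tz_t^*$. Every unit counted in either sum is bought at a price above $s$.

We track the unused quota that comes from the initial allocation and from cheap trades. Set $h_1=B$ and
$$\gamma_t=\min\{p_t^*,\,h_t+m_t^*\mathbf 1[t\in\mathcal R]\},\qquad h_{t+1}=h_t+m_t^*\mathbf 1[t\in\mathcal R]-\gamma_t .$$
By induction, $0\le h_t\le B-c_t^*$. Indeed, if $\gamma_t=p_t^*$, this follows from the footprint equation, and otherwise $h_{t+1}=0$.

Summing the recursion over an interval gives $\gamma(I)\le\phi(I)$. Summing over the horizon gives
$$\sum_t\gamma_t=B+m^*(\mathcal R)-h_{T+1}\ge m^*(\mathcal R)+c^*_{T+1}=D-Y_c .$$
Put $g_t=\gamma_t\mathbf 1[t\in\mathcal E]$, and divide it among the EVs in proportion to $p^*_{v,t}$. Then $D-X^*\le Y_e+Y_c$.

Purchases and fined emissions total at least $D-B$, so
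$$C^*+L_cB\ge LD+(s-L_e)Y_e+(s-L_c)Y_c .$$
If $s\ge L$, this yields $C^*+L_cB\ge LX^*+s(D-X^*)$. If $s<L$, the same inequality follows from (1). Multiply it by $\sqrt{2\theta}$, and use $\sqrt{2\theta}\,L=2s\ge w$ and $\sqrt{2\theta}\,s=U$. ∎

## Appendix B: Proof of Proposition 3

We begin with a standard fact about queues; see, for example, [11].

**Lemma 1.** *Let $Q>0$, $q_1=0$, and $q_{t+1}=(q_t+x_t-\mu_t)^+$.*

*(i) If $x(I)\le Q+\mu(I)$ for every interval $I$, then $q_t\le Q$ for all $t$.*

*(ii) The slots with $q_{t+1}=Q$ are covered by disjoint intervals satisfying $x(I)=Q+\mu(I)$.*

*Proof.* Take a maximal run of slots with $q_{t+1}>0$, starting at $\sigma$. Then $q_\sigma=0$, and $q_{t+1}=x([\sigma,t])-\mu([\sigma,t])$ throughout the run. This proves (i). For (ii), cut each run at its last slot with $q_{t+1}=Q$, and discard runs that have none. ∎

Call a slot $t\in\mathcal E$ *clear* if $x_t=\sum_v\hat p_{v,t}$, and *blocked* otherwise.

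**Lemma 2.** *Under a queue policy or $\mathcal B$, let $S\subseteq[1,\tau]$ be a set of clear slots. Then $x_v([1,\tau])\ge p_v^*(S)$ for every EV $v$.*

*Proof.* This is immediate if $x_{v,t}=\bar p_v$ throughout $S\cap W_v$. Otherwise, $x_{v,t}=r_{v,t}<\bar p_v$ for some $t\in S\cap W_v$.

Suppose an earlier slot $t'$ had $p_{v,t'}>x_{v,t'}$. Then $p_{v,t'}=\check p_{v,t'}>0$, and (2) forces full power in all later slots of the stay. This contradicts $r_{v,t}<\bar p_v$. Hence $x_v([1,t])=E_v$. ∎

A blocked slot has $q_{t+1}=\kappa B$. By Lemma 1, the blocked slots are covered by disjoint intervals $I_1,I_2,\dots$ with $x(I_i)=\kappa\phi(I_i)$.

*Part (a).* By Lemma 2, the sum of $g$ over clear slots is at most $X$. Its sum over blocked slots is at most $\sum_i\phi(I_i)\le X/\kappa$. Thus $X^*\le(1+1/\kappa)X$.

*Part (b).* Both versions of the policy satisfy $x(I_i)\ge\phi(I_i)+NM$.

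Split each stay $W_v$ just before its first slot in $\bigcup_iI_i$. If there is no such slot, the first part is the whole stay. The first part contains no blocked slot, so Lemma 2 bounds $g_v$ there by $x_v$ there. Hence the first parts together contribute at most the cheap energy delivered outside the intervals.

Now consider the EVs whose second part starts in $I_i$. All of them leave within $NK$ slots after the end of $I_i$, and those slots contain at most $N$ trades. By Proposition 2, their second parts contribute at most $\phi(I_i)+NM\le x(I_i)$. Summing over $i$ gives $X^*\le X$.

*Part (c).* Restrict $x$ and $g$ to one group, and let $\mu_t=M\mathbf 1[t\in\mathcal R]$. Within the group, arrival and departure orders agree. Also, $\hat p_{v,t}=r_{v,t}$, and $\check p_{v,t}=0$ before the departure slot.

Let $A_t$ be the total demand that has arrived by slot $t$. Let $F_t$ be the total demand of EVs that left before slot $t$. Lay the demands end to end in service order. After allocating $x_t$, the policy has reached the position
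$$P_t=\max\{P_{t-1},F_t\}+x_t,\qquad P_0=0 .$$
Define $P_t^*$ and $q_t^*$ by the same recursions as $P_t$ and $q_t$, with $g$ in place of $x$. Lemma 1 gives $q_t^*\le B$. Since $g([\sigma,t])\le A_t-F_\sigma$, we also have
$$P_t^*=\max_{\sigma\le t}\{F_\sigma+g([\sigma,t])\}\le A_t .$$

Let $\Delta_t=x([1,t])-g([1,t])$. We prove by induction that
$$\Delta_t\ge\max\{0,\ P_t-P_t^*,\ q_{t+1}-q^*_{t+1}\}.$$
This holds for $t=0$. Put $u=q_t+x_t-\mu_t$ and $u^*=q_t^*+g_t-\mu_t$. The hypothesis for $t-1$ gives $P_t-P_t^*\le\Delta_t$ and $u-u^*\le\Delta_t$. There are three cases.

- If $t\notin\mathcal E$, then $\Delta_t=\Delta_{t-1}$.
- If $t$ is clear, then $P_t=A_t\ge P_t^*$.
- If $t$ is blocked, then $u=B\ge u^*$.

In each case $\Delta_t\ge0$. Therefore $q_{t+1}-q^*_{t+1}\le(u-u^*)^+\le\Delta_t$, which completes the induction. Summing $\Delta_T\ge0$ over the groups proves the claim. ∎

## Appendix C: Proof of Proposition 4

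Write $\tilde C=C^*+L_cB$. Under $\mathcal B$, every slot of $\mathcal E$ is clear. Lemma 2 therefore gives $X\ge p^*(\mathcal E)=D-Y_e$.

First suppose $U_c\le s$. Each unit counted in $X$ costs at most $w$, including its fine, so $\mathcal B$ costs at most $\Gamma(D-Y_e)$. Since $\tilde C\ge L(D-Y_e)+sY_e$, this is at most $\sqrt{2\theta}\,\tilde C$.

Now suppose $U_c>s$. Propositions 2 and 3, together with (4), give
$$
\begin{aligned}
C(\mathcal F)&\le\Gamma(X^*)\le\sqrt{2\theta}\,\tilde C,\\
C(\mathcal B)&\le\Gamma(X^*)+U_cD,\\
C(\mathcal Q(k/2))&\le\Gamma(X^*)+2UD/k .
\end{aligned}
$$
The constraints of $\mathbf P(k)$ are jointly linear in the decisions and $k$. Both mixtures in Algorithm 1 have average scale $k$, so they are feasible. Their costs are the corresponding averages.

The weight is $\delta=1-k/n$ in the first mixture, and $\delta\le2(1-k/n)$ in the second. The bound $D\le\tilde C/L$ from (1) now gives (5). ∎

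## Appendix D: Proof of Proposition 5

We use the averaging argument of [12]. The input consists of independent random rounds. Their common length is a multiple of $K$, large enough for the offline operator to clear its footprint at price $L_c$.

In each round, condition on the past and on the algorithm's random bits. Our bounds hold for any starting footprint, so repeating the rounds eliminates the additive constant $A$.

*Square-root bound.* Constant minimum prices and sparse demand show that $\mathrm{CR}(k)\ge1$. We may therefore assume $U_e\ge L$.

One EV with $E_v=\bar p_v=M$ stays for two slots, and the carbon price is $L_c$. The first electricity price is $a=\sqrt{LU_e}$. The second is $L_e$ or $U_e$, with weights $1/a$ and $1/U_e$, respectively.

If the algorithm delivers $\xi$ in the first slot, its weighted cost is at least $\xi+(M-\xi)=M$. The weighted offline cost is at most $M(L/a+2a/U_e)=3M\sqrt{L/U_e}$. Normalizing the weights proves the bound.

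*Construction for (7).* Number the slots of a round so that $\tau_l=j+1+(l-1)K$ is a trading slot for every $l\ge1$. For $i=1,\dots,j$, EV $i$ arrives in slot $i$ and has $\bar p_i=E_i$. Set $E_{j-1}=(y-j+1)B$ and $E_i=B$ for all other $i$, so the total demand is $yB$.

EV $j$ departs at $d_j=j$. For $i<j$, define
$$S_i=E_i+\dots+E_{j-1},\qquad \nu_i=\lceil S_i/M\rceil,\qquad d_i=\tau_{\nu_i}.$$
Since $M\le B$, we have $d_1>\dots>d_j$. As $S_1=(y-1)B$, condition (6) bounds every delay by $NK$. Only $j$ delays occur.

In scenario $i$, only EVs $1,\dots,i$ arrive. Electricity costs $U_e$ in slots $i+1,\dots,d_i$ and $L_e$ elsewhere. The carbon price is $U_c$ in slots $1,\dots,j$ and $L_c$ afterwards.

*Offline cost.* In scenario $i<j$, charge EV $i$ on arrival. The trades $\tau_1,\dots,\tau_{\nu_i}$ clear this footprint. Then serve EVs $i-1,\dots,1$ in that order, delivering up to $B+M$ at $\tau_{\nu_i+1}$ and up to $M$ at each later trade. For $l<i$, the amount deliverable by $d_l$ is
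$$B+(\nu_l-\nu_i)M\ge S_l-S_i,$$
because $\nu_lM\ge S_l$ and $\nu_iM\le S_i+B$. So all deadlines are met.

In scenario $j$, charge EV $j$ on arrival and deliver up to $M$ at each trade. This meets all deadlines because $\nu_lM\ge S_l$.

In every scenario only minimum prices are paid. The offline cost is therefore at most $LyB$.

*Online cost.* Let $\xi_i$ be the energy delivered to EV $i$ in slot $i$. It is the same in scenarios $i,\dots,j$, and $\xi_j=E_j$. Scenario $i<j$ costs
$$C_i\ge U_e(E_i-\xi_i).$$
In scenario $j$, the footprint can rise by at most $kB$ during the first $j$ slots, so
$$C_j\ge U_c\Big(\sum_i\xi_i-kB\Big).$$
Consequently,
$$\sum_{i<j}\frac{C_i}{U_e}+\frac{C_j}{U_c}\ge(y-k)B .$$
Choose the scenarios with probabilities proportional to these weights, and divide by $LyB$. This gives (7). ∎

## Appendix E: Proof of Proposition 6

Scale so that $B=M=2$. Let the odd slots be the trading slots, with carbon price $L_c$. It suffices to take $T=2P$.

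Toss a fair coin in every slot.

- On heads, electricity costs $L_e$, and an urgent EV needs one unit in that slot.
- On tails, electricity costs $U_e$.

In addition, every slot brings an EV with demand $1/3$ and delay $4b$, where the integer $b$ is chosen below. Power limits do not bind. Thus $\mathbb E[D]=5P/3-O(b)$.

*Offline cost.* Assign a budget of two units to each pair of slots $(2i-1,2i)$. If the pair contains heads, the budget covers its urgent EVs, and any remainder is spare energy in the heads slot. If both slots are tails, both units are spare in slot $2i+1$, provided that slot is heads. The mean spare energy per pair is $\frac12+\frac18\cdot2=\frac34$.

An interval $I$ meets at most $1+|I\cap\mathcal T_C|$ budgets. By Lemma 1, all this energy can be delivered without a fine, at a cost of at most $L$ per unit.

Divide time into blocks of $b$ pairs. Serve the $2b/3$ units of nonurgent demand from each block with the spare energy of the next block. That spare energy has mean $3b/4$. It depends on $2b+1$ coins, each of which changes it by at most 4.

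McDiarmid's inequality [13] states that a function of $r$ independent variables, each changing it by at most $c$, falls at least $\lambda$ below its mean with probability at most $\exp(-2\lambda^2/(rc^2))$. Take $\lambda=b/12$. For a suitable $b=O(\log2\theta)$, the spare energy is insufficient with probability at most $1/(2\theta)$.

In that event, serve the block's nonurgent demand with fines, at a cost of at most $U$ per unit. Therefore
$$\mathbb E[C^*]\le\tfrac53LP+\tfrac13LP+O(Ub)=2LP+O(Ub).$$

*Online cost.* Let $e_t=p_t$ on tails and $e_t=0$ on heads. Put $Z=\sum_tz_t$ and $V=\sum_te_t$. Then $C\ge U_c(Z+V)$.

For given charging decisions, consider the causal rule that buys as much as possible at every trade and pays fines only on overflow. Apply Lemma 1(ii) to its sequence $p-z$. Its fines lie in disjoint intervals with $z(I)=p(I)-B-M|I\cap\mathcal T_C|$, and every feasible solution incurs at least this amount on $I$. The rule thus minimizes $Z$, and we may assume it when bounding $Z+V$.

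Fix an odd $t\le T-2$. Put $h=2-c_{t+1}$ and $\eta=\mathbb E\big[h\,\mathbf 1[t\text{ is heads}]\big]$. Future coins are independent of the history through slot $t$. We use three facts.

- If $t+1$ is heads, then $z_{t+1}\ge1-h$. Restricting to the event that $t$ is also heads gives $\mathbb E[z_{t+1}]\ge\frac12(\frac12-\eta)$.
- If $t$ is tails, then $h\ge2-e_t$. Hence $\mathbb E[h]\ge\eta+1-\mathbb E[e_t]$.
- If $t+1$ and $t+2$ are both tails, then $m_{t+2}\le2-h+e_{t+1}+e_{t+2}$. Hence $\mathbb E[2-m_{t+2}+e_{t+1}+e_{t+2}]\ge\frac14\mathbb E[h]$.

Eliminating $\eta$ gives
$$\mathbb E\Big[\tfrac12z_{t+1}+(2-m_{t+2})+\tfrac14e_t+e_{t+1}+e_{t+2}\Big]\ge\tfrac38 .$$
The footprint equation gives $\sum_{t\text{ odd}}(2-m_t)\le2P-D+Z+2$. Summing the previous display over odd $t$ therefore yields
$$\tfrac32\mathbb E[Z]+\tfrac54\mathbb E[V]\ge\big(\tfrac38-\tfrac13\big)P-O(b).$$
So $\mathbb E[Z+V]\ge P/36-O(b)$. Comparison with the offline cost proves the claim. ∎

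## Appendix F: Proof of Proposition 7

Let $\psi(I)=B+M|I\cap\mathcal T_C|$, with the trading calendar extended periodically. Offline feasibility gives $p^*(I)\le\psi(I)$. Proposition 2 applies because $z^*=0$.

*Part (a).* Use the construction in Appendix D with $y=\min\{n_0,2k\}$. Its offline schedules pay no fine. Since $K\ge j+1$, no trade occurs in slots $1,\dots,j$, so the carbon price may be $L_c$ throughout.

Feasibility in scenario $j$ forces $\sum_i\xi_i\le kB$. A uniformly random scenario $i<j$ then has expected cost at least $U_e(y-k)B/(j-1)$. Divide by $LyB$, and use $j-1\le2k$ and $1-k/y\ge(1-k/n_0)/2$.

*Part (b).* Run $\mathcal Q(n_0)$, but place $f_t=p_t-x_t$ in a second queue instead of paying a fine. Drain this queue by up to $M$ at every trade. The cost bound (4) still holds, so Propositions 2 and 3(b) give the ratio. It remains to bound the second queue.

If $f_v([1,t])>0$, then EV $v$ must charge at full power for the rest of its stay. Therefore
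$$f_v([1,t])\le p_v([1,t])=E_v-\bar p_v(t_v^d-t)^+\le p_v^*([1,t]).$$
Sum over the EVs present during $I=[\sigma,t]$. This gives
$$f(I)\le p^*([\sigma-NK,t])\le\psi(I)+NM .$$
By Lemma 1, the second queue never exceeds $B^\star$. The two queues together are feasible at scale $2n_0$.

*Part (c).* Let $\kappa=(k-2)/3$. Call an interval $[t,d]$ *dense* if the EVs with $t_v^a\le t\le t_v^d\le d$ have total original demand above $\kappa\psi([t,d])$. This is known in slot $t$. The algorithm takes three steps in each slot.

1. If $t$ is a trading slot and some $[t,d]$ is dense, take the largest such $d$. Deliver as much as possible, up to $(\kappa+1)M$, to EVs leaving by $d$, earliest departure first. Buy these allowances in the same slot.
2. Run $\mathcal Q(\kappa)$ on the remaining demands.
3. Place the energy $f_t$ forced at departure in a second queue instead of paying a fine. Drain this queue by up to $(\kappa+1)M$ per trade.

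*Feasibility.* Fix $I=[t,d]$, and consider only EVs leaving by $d$. Let $\sigma<t$ be the last slot such that either $[\sigma,d]$ is not dense, or none of these EVs has pending demand after slot $\sigma$. We allow $\sigma=0$.

The pending demand after $\sigma$ is at most $\kappa\psi([\sigma,d])$. Later arrivals add at most $\psi([\sigma+1,d])$, by offline feasibility. Each trading slot strictly between $\sigma$ and $t$ delivers the full $(\kappa+1)M$ to these EVs in step 1. Hence
$$f(I)\le(\kappa+1)\psi(I)+\kappa M .$$
By Lemma 1 and $M\le B$, the second queue is at most $(2\kappa+1)B$. The total footprint is thus at most $(3\kappa+1)B\le kB$. Each purchase is at most $(3\kappa+2)M=kM$.

*Cost.* Let $\mathcal J$ be the union of the dense intervals. In a minimal subcover, each slot lies in at most two intervals. Each dense interval $J$ contains the departures of more than $\kappa\psi(J)$ units of demand. Thus $g(\mathcal J)\le2D/\kappa$.

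If an EV receives energy in step 1, the rest of its stay lies in $\mathcal J$. So an EV whose stay contains a clear slot outside $\mathcal J$ receives its entire demand as cheap energy. The sum of $g$ over such slots is therefore at most $X$.

Blocked slots contribute at most $D/\kappa$, as in Appendix B. It follows that $X\ge X^*-3D/\kappa$. Now (1), (4), and Proposition 2 give the ratio $\sqrt{2\theta}+3\theta/\kappa$. ∎

## Appendix G: Proof of Proposition 8

*Upper bound.* Simulate Algorithm 1 at scale $n_0$ with intensity one. Multiply its purchases and fined amounts by $\bar\rho$, reducing them when necessary to keep the real footprint nonnegative. By induction, the real footprint is at most $\bar\rho$ times the simulated one. The same factor bounds the cost.

Lowering every intensity to one cannot increase the offline optimum, by the same reduction of purchases and fines. Proposition 4 now gives the claim.

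*Lower bound.* Use the construction in Appendix D with $y=n_0$, and put $\beta=1-1/\bar\rho$. Choose an integer $J$ with $1-\beta^J>k/(\bar\rho n_0)$, and set $K_0=2jJ$.

Replace each arrival slot $i$ by $J$ pairs of slots, so that $d_j=2jJ$ and $\tau_1=2jJ+1$. The intensity is $\bar\rho$ in the first slot of each pair and one everywhere else. The carbon price is $U_c$ before $\tau_1$ and $L_c$ afterwards.

For $l=1,\dots,J$, EV $(i,l)$ arrives at the start of the $l$-th pair, needs $E_{i,l}=E_i\beta^{l-1}/\bar\rho$, and leaves at $d_i$. All delays are at most $NK$ when $K\ge K_0$.

In scenario $(i,l)$, arrivals stop after EV $(i,l)$. Electricity costs $U_e$ from the next slot through $d_i$, and $L_e$ elsewhere.

The offline operator serves each EV $(i,l')$ with $l'<l$ in the second slot of its pair, and serves EV $(i,l)$ on arrival. This emits
$$E_i(1-\beta^{l-1})+E_i\beta^{l-1}=E_i .$$
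The remaining EVs are served as in Appendix D. The offline cost is at most $Ln_0B$.

Let $\xi_{i,l}$ be the online delivery on arrival. Scenario $(i,l)$ costs at least $U_e(E_{i,l}-\xi_{i,l})$. The last scenario also costs at least $U_c(\bar\rho\sum_{i,l}\xi_{i,l}-kB)$.

Give every scenario weight $1/U_e$, and give the last one an additional weight $1/(\bar\rho U_c)$. The weighted online cost is at least $n_0B(1-\beta^J)-kB/\bar\rho$, and the total weight is at most $(jJ+1)/U_c$. The claim follows with
$$\varepsilon=\frac{1-\beta^J-k/(\bar\rho n_0)}{jJ+1}. \qquad ∎$$
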